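# Caching and Scheduling under Nested Knapsack Constraints: A Square-Root Law for Monotone Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resources of a cache-aided wireless network form a hierarchy, and a single decision has a different cost at each level. In this work, monotone submodular maximization is studied under knapsack constraints placed on a tree of fixed depth $h$, with a fixed number $d$ of constraints per node and arbitrarily many nodes. General packing algorithms give a ratio of order $1/(dh)$. We show that for $d\ge2$ the best ratio attainable in randomized polynomial time is $(1+o(1))/\sqrt h$ as $h\to\infty$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For $d=1$ we determine it within a factor $\sqrt2+o(1)$. For explicitly given coverage functions and $d\ge3$ we find, under the same assumption, the exact threshold at every depth. It equals $1-e^{-z_h}$, where $z_0=1$ and $z_{i+1}=z_i/(z_i+e^{-z_i})$. Our algorithms respect all capacities, and the exponent of their running time depends on $h$, $d$ and the accuracy. These results replace a dimension-free guarantee claimed by Bourtsoulatze and Gündüz, which we show to be incorrect.

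## I. Introduction

Storing video at small cell base stations relieves the backhaul of a cellular network. Since the work on FemtoCaching [2], the choice of what to store has commonly been treated as the maximization of a monotone submodular function. When delivery is planned together with placement, several resources must be budgeted at once. A cache is shared by all time slots, whereas the rate of a slot is shared only by the segments due in that slot.

Bourtsoulatze and Gündüz [1] met this structure in interactive multiview video streaming. Their cache, rate and uniqueness constraints form three families, each of which refines the previous one, and the number of constraints grows with the network. They claim that the better of two greedy algorithms achieves the ratio $\frac12(1-e^{-1})\approx0.316$, regardless of the number of constraints or families. This claim is incorrect (Appendix B). The question behind it remains: how much utility must an efficient algorithm give up as levels of constraints are added?

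For a constant total number of knapsack constraints, the ratio $1-1/e-\varepsilon$ is attainable [3] and optimal [4]. The same ratio holds for many bins if the sizes and the objective do not depend on the bin used [5]. If each item appears in at most $k$ constraints, the ratio $\Omega(1/k)$ is attainable [6], [7]. This order is optimal for $k$ families that may cross, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, because they can express $k$-dimensional matching [8].

Existing methods for trees do not answer the question either. Top-down rounding and recursive greedy selection lose a factor proportional to the number of levels [9], [10]. The exact algorithms for tree-structured integer programs in [11] require small coefficients and a separable convex objective. We know of no published ratio of order better than $1/h$ for $h$ nested levels with level-dependent weights.

In this paper, we show that the correct order is $1/\sqrt h$. The leading constant is one when each node may carry at least two constraints. With at least three, we obtain the exact threshold for coverage functions at every fixed depth.

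Our rounding has two options at each node. It can *commit*, that is, reveal and take the heavy items of the node, which correlates the decisions below it. It can also *skip* these items and treat the subtrees independently. Informally, committing with probability $\lambda$ recovers a $\lambda$ fraction of the heavy items and places about $\lambda h$ commitments on each path. The reciprocal of the ratio is then of order $1/\lambda+\lambda h$, which is smallest near $\lambda=1/\sqrt h$.

Several ingredients come from earlier work. Our relaxation is in the style of Sherali and Adams [12], and top-down conditioning of such relaxations appears in [13]. The analysis builds on the continuous-time argument of Calinescu, Chekuri, Pál and Vondrák [14]. The extraction of valid inequalities from that argument follows the approach of Buchbinder, Naor and Wajc [15]. The hardness proof composes Feige's set system [4] with itself, in the spirit of the recursive reduction of Halperin and Krauthgamer [16].

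## II. System Model

Let $\mathcal E$ be a set of $n$ items. A *utility* is a monotone submodular function $f$ on the subsets of $\mathcal E$ with $f(\emptyset)=0$. We write $f(S\mid W)=f(S\cup W)-f(W)$, which is again a utility in $S$. A *coverage function* is given explicitly by a list of points with nonnegative weights and the points covered by each item. Its value is the total weight covered.

**Definition 1.** An *$(h,d)$-system* is a rooted tree whose leaves are the items. Its other vertices, called *nodes*, have depth at most $h$, and the root has depth $0$. Let $\mathcal E_v$ be the set of leaves in the subtree of $v$. Each node $v$ carries at most $d$ constraints
$$w_c(S)=\sum_{j\in S}w_c(j)\le1,$$
where $w_c$ is a nonnegative rational vector supported on $\mathcal E_v$. A set is *feasible* if it satisfies all the constraints.

The weights of different constraints are unrelated. We assume that every single item is feasible.

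In [1], an item caches one segment at one base station and sends it to a group of users. Take as nodes of depth 1, 2 and 3 the stations, the (station, slot) pairs and the (station, slot, view) triples. After scaling, the constraints of [1] form a $(3,1)$-system.

The distortion reduction in [1] is a coverage function. A view at distances $a$ and $b$ from the nearest delivered views on its two sides has distortion $\gamma e^{\alpha a}e^{\alpha b}(e^{\beta\min\{a,b\}}-1)$, with nonnegative parameters. On the finite grid of distances, each factor is a nonnegative combination of indicators $\mathbf 1\{a\ge a_0,\ b\ge b_0\}$, and hence so is the product. Such an indicator states that no view in a fixed interval is delivered. The gain over delivering only the two outermost views is therefore a weighted count of the intervals that are hit.

Definition 1 also covers every 0/1 packing program of *dual treedepth* at most $h$ [11]. The constraints of such a program can be arranged in a forest with at most $h$ levels, so that those containing any one item lie on a root-to-leaf path. For fixed $h$ the forest can be found in polynomial time [11, Proposition 17]. Adding a root, and attaching each item to its deepest constraint, gives an $(h,1)$-system.

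## III. The Nested Knapsack Problem

### A. Problem formulation

Given an $(h,d)$-system and a utility $f$, we seek
$$\mathrm{OPT}=\max\{f(S):S\text{ is feasible}\}.$$
The parameters $h$ and $d$ are constants. Our bounds use two sequences. Put $z_0=\zeta_0=1$, and define $z_{i+1},\zeta_{i+1}\in(0,1)$ by
$$z_{i+1}=\frac{z_i}{z_i+e^{-z_i}},\qquad \frac{1-e^{-\zeta_{i+1}}}{1-\zeta_{i+1}}=e^{\zeta_i}-1.\tag{1}$$

**Lemma 1.** *Both sequences are well defined and strictly decreasing, and $z_{i+1}\ge z_ie^{-z_i}$. Both $z_h$ and $\zeta_h$ equal $(1+o(1))/\sqrt h$.*

*Proof.* The inequalities for $z_i$ follow from $1<z+e^{-z}<e^z$ for $z>0$. The function $\psi(y)=(1-e^{-y})/(1-y)$ increases from $0$ to $\infty$ on $[0,1)$. Moreover,
$$\psi(y)-(e^y-1)=(1-e^{-y})\Big(\frac1{1-y}-e^y\Big)$$
is positive on $(0,1)$ and equals $y^3/2+O(y^4)$. Thus $\zeta_{i+1}$ exists and is less than $\zeta_i$.

Neither recursion has a positive fixed point, so both sequences tend to zero. Both recursions have the form $y\mapsto y-y^3/2+O(y^4)$. Hence $y^{-2}$ grows by $1+o(1)$ in each step. ∎

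### B. Complexity

We use the following form of Feige's construction [4]. We include its proof because we need the bound for families of every size.

**Lemma 2.** *For every $\eta\in(0,1)$ there is an integer $q$ for which the following problem is NP-hard. Given an explicit finite probability space $\Omega$ and events $A_{a,\sigma}$ $(a\in[N],\ \sigma\in[q])$, each of probability at most $1/N$, distinguish between two cases.*

- *Yes: $\bigcup_aA_{a,\sigma(a)}=\Omega$ for some labeling $\sigma(\cdot)$.*
- *No: for all $x\ge0$, any $xN$ of the events have a union of probability at most $1-e^{-x}+\eta$.*

*Proof.* A Label Cover instance is a bipartite graph, regular on each side, with a map $\pi_{ab}:[q]\to[q]$ on each edge $ab$. A labeling satisfies the edge if $\pi_{ab}$ sends the label of $a$ to that of $b$. For each $\delta>0$ there is a $q$ such that it is NP-hard to distinguish satisfiable instances from those in which at most a $\delta$ fraction of the edges can be satisfied [17], [4].

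Let $[N]$ be the left side. A point of $\Omega$ consists of a uniform right vertex $b$, independent uniform neighbors $a_1,\dots,a_m$ of $b$, and a uniform map $\chi:[q]\to[m]$. The event $A_{a,\sigma}$ occurs if $a_l=a$ and $\chi(\pi_{ab}(\sigma))=l$ for some $l$. Its probability is at most $m\cdot\frac1N\cdot\frac1m$. A satisfying labeling covers every point, through the index $l$ that $\chi$ assigns to the label of $b$.

In the other case, a family of $xN$ events gives label lists $\Lambda_a$ of average size $x$. We may assume $x\le\ln(1/\eta)$. Say that a *collision* occurs if the sets $\pi_{a_lb}(\Lambda_{a_l})$ intersect for two different indices $l$. Without a collision, the probability over $\chi$ of missing the family is at least $(1-1/m)^{\sum_l|\Lambda_{a_l}|}$. By Jensen's inequality, the family is missed with probability at least $(1-1/m)^{mx}-\Pr(\text{collision})$.

Some list $\Lambda_{a_l}$ has more than $s$ labels with probability at most $mx/s$. Two given indices collide with lists of size at most $s$ with probability at most $s^2\delta$. To see this, label each left vertex randomly from its list, and label each right vertex by projecting a random label from the list of a random neighbor. The expected fraction of satisfied edges is at least $s^{-2}$ times that collision probability.

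Thus $\Pr(\text{collision})\le mx/s+m^2s^2\delta$. Choose $m$ large, then $s$ large, and then $\delta$ small. ∎

**Theorem 1.** *Fix $h\ge0$ and $\varepsilon>0$. It is NP-hard to approximate the maximum of a coverage function within $1-e^{-z_h}+\varepsilon$ on $(h,3)$-systems. The same holds on $(h+1,2)$-systems, and on $(2h+1,1)$-systems whose root carries no constraint.*

*Proof.* Start from an instance of Lemma 2.

*The tree.* The items are the words $((a_1,\sigma_1),\dots,(a_k,\sigma_k))$ with $1\le k\le h+1$. We say that this word lies *over* $(a_1,\dots,a_k)$. The nodes are the sequences in $[N]^k$ for $0\le k\le h$, ordered by extension. The word above is a child of the node $(a_1,\dots,a_{\min\{k,h\}})$.

*The constraints.* Each node of depth $h$ allows at most $N$ of its items of length $h+1$.

Each node $v$ of depth $k\ge1$ also has two constraints defined as follows. Number the words of length $k$ over $v$ by $\iota=1,\dots,q^k$. Put $\bar\iota=q^k+1-\iota$ and $\rho=1/(3n)$. Word number $\iota$ has weights $(1-\rho^{\iota},\,1-\rho^{\bar\iota})$, and each of its proper extensions has weights $(\rho^{\iota}/n,\ \rho^{\bar\iota}/n)$.

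A word together with all its extensions satisfies these two constraints. Two different words of length $k$ over $v$ violate them. Word $\iota$ together with an extension of word $\iota'\ne\iota$ violates the first if $\iota'<\iota$, and the second if $\iota'>\iota$. Therefore, *if a feasible set contains a word of length $k$ over $v$, then all its items below $v$ begin with that word.*

*The objective.* Put $\kappa_k=1/(z_{h-k}+e^{-z_{h-k}})$ for $1\le k\le h$. Let $T\in\{1,\dots,h+1\}$ be random with $\Pr(T>k\mid T\ge k)=\kappa_k$. Independently, draw $\omega_1,\omega_2,\dots$ from $\Omega$. Let $f(S)$ be the probability that $S$ contains a word of length $T$ with $\omega_l\in A_{a_l,\sigma_l}$ for all $l\le T$. This is a coverage function of polynomial size. Rounding the $\kappa_k$ to rationals changes it by an arbitrarily small amount.

In the Yes case, the words that follow the covering labeling form a feasible set of value $1$.

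In the No case, fix a feasible set $S$. A word $\pi$ of length $k\le T$ *succeeds* if $S$ contains a word of length $T$ that begins with $\pi$ and has $\omega_l\in A_{a_l,\sigma_l}$ for $k<l\le T$. Define
$$p(\pi)=\Pr(\pi\text{ succeeds}\mid T\ge k),\qquad x(\pi)=\frac1N\sum_{a,\sigma}p\big(\pi\,(a,\sigma)\big).$$
Given $T>k$, the word $\pi$ succeeds exactly when $\omega_{k+1}\in A_{a,\sigma}$ for some successful extension $\pi\,(a,\sigma)$. The set of successful extensions is independent of $\omega_{k+1}$. The union bound, Lemma 2 and Jensen's inequality give
$$\Pr(\pi\text{ succeeds}\mid T>k)\le\min\{x(\pi),\ 1-e^{-x(\pi)}+\eta\}.\tag{2}$$

For a node $v$ of depth $k$, let $P(v)$ and $X(v)$ be the sums of $p(\pi)$ and $x(\pi)$ over the words of length $k$ over $v$. We claim that
$$X(v)\le z_{h-k}+(h-k)\eta.$$
For $k=h$ this is the cardinality constraint. Suppose that it holds at depth $k\ge1$, and write $z=z_{h-k}$ and $\kappa=\kappa_k$.

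If $S$ has no word of length $k$ over $v$, then (2) gives $P(v)\le\kappa X(v)$. If it has one, no other word over $v$ can succeed, and (2) gives $P(v)\le1-\kappa e^{-X(v)}+\eta$. Since
$$\kappa z=1-\kappa e^{-z}=z_{h-k+1},$$
both bounds are at most $z_{h-k+1}+(h-k+1)\eta$. The value of $X$ at a node of depth $k-1$ is the average of $P$ over its $N$ child nodes, so the claim follows.

Applying (2) to the empty word yields $f(S)\le1-e^{-z_h}+(h+1)\eta$. Taking $\eta$ small proves the first statement.

For $d=2$, move each cardinality constraint and the items it counts to a new child node. For $d=1$, also replace each node that has two constraints by a path of two nodes. ∎

## IV. Expected Utility Maximization

We now construct the algorithm. Fix $\varepsilon\in(0,1/5)$. For an integer $L$ put
$$D=d(h+1),\qquad K=(1+2dhL)^h,\qquad\delta=\frac{2D}{\varepsilon L}.$$
Since $K$ is polynomial in $L$, we can choose a constant $L$ with
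$$\delta\le\varepsilon/2,\qquad dK^2e^{-\varepsilon^2/(10\delta)}\le\varepsilon.\tag{3}$$

### A. Relaxed problem formulation

A budget can be exhausted by a few heavy items, or by many light items from a few subtrees. The relaxation lets us reveal both.

A *bag* $B$ is a connected set of nodes, and its root is its highest node. Its constraints form the set $\mathcal C(B)$. Its *pieces* are the children of its nodes, items included, that lie outside $B$. Their leaf sets partition the items below the root of $B$. The *heavy items* of $B$ are
$$G(B)=\{j:\ w_c(j)>1/L\text{ for some }c\in\mathcal C(B)\}.$$

A *record* $R$ consists of a bag $B$ and a set $Z_c$ for each $c\in\mathcal C(B)$. The set $Z_c$ has at most $L$ items, all of them pieces of $B$, and satisfies $w_c(Z_c)\le1$. Let $\mu_c=\min_{j\in Z_c}w_c(j)$ if $|Z_c|=L$, and $\mu_c=0$ otherwise. Put
$$A_R=\bigcup_cZ_c,\qquad r_c=1-w_c(Z_c)+L\mu_c.$$
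A vector $x\in[0,1]^{\mathcal E}$ *fits* $R$ if the following hold for each $c\in\mathcal C(B)$:

- **(F1)** $\sum_{j\notin Z_c}w_c(j)x_j\le1-w_c(Z_c)$.
- **(F2)** $\sum_{j\in\mathcal E_u\setminus Z_c}w_c(j)x_j\le r_c/L$ for each piece $u$.
- **(F3)** $x_j=0$ whenever $j\notin Z_c$ and $w_c(j)>r_c/L$.

A *query* is a bag $Q$ with at most $K$ nodes. An *answer* to $Q$ is a record whose bag contains $Q$, has the same root, and has at most $K^2$ nodes.

**Lemma 3.** *For every feasible set $O$ and query $Q$ there is an answer $R=R(O,Q)$ such that $\mathbf 1_O$ fits $R$ and $O\cap G(Q)\subseteq A_R\subseteq O$.*

*Proof.* For each constraint $c$, let $Z_c$ consist of the $L$ items of $O$ with the largest positive weights $w_c$, or all items of positive weight if there are fewer. Break ties by a fixed order.

Starting from $B=Q$, apply the following rule until nothing changes. For $c\in\mathcal C(B)$, add each node $u$ below the node of $c$ for which
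$$\mathcal E_u\cap Z_c\neq\emptyset\quad\text{or}\quad w_c\big((O\cap\mathcal E_u)\setminus Z_c\big)>r_c/L.$$
The rule keeps $B$ connected. Since $w_c(O\setminus Z_c)\le r_c$, a constraint adds at most $2L$ nodes at each depth. Each node therefore adds at most $2dhL$ nodes, all deeper than itself, and $|B|\le K|Q|$.

The items of $Z_c$ are pieces of the final bag. Feasibility gives (F1). Every item of $O\setminus Z_c$ has weight at most $\mu_c\le r_c/L$. This gives (F3), and also (F2) for pieces that are items. For the other pieces, (F2) follows from the rule. Finally, fewer than $L$ items of $O$ have $w_c(j)>1/L$, so all of them lie in $Z_c$. ∎

A *transcript* $\tau$ is a sequence of at most $h+1$ query–answer pairs. We write $\tau QR$ for its extension by one pair. There are polynomially many transcripts.

For each transcript we introduce variables $p_\tau\ge0$ and $X_\tau\in[0,p_\tau]^{\mathcal E}$, with $p_\emptyset=1$. When $p_\tau>0$ we write $x^\tau=X_\tau/p_\tau$. The polytope $\mathcal P$ is defined by the following conditions. The last two are multiplied by $p_\tau$ to make them linear.

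- **(P1)** $\sum_R(p_{\tau QR},X_{\tau QR})=(p_\tau,X_\tau)$ for each $\tau$ of length at most $h$ and each query $Q$.
- **(P2)** $x^\tau$ satisfies all the knapsack constraints.
- **(P3)** $x^{\tau QR}$ fits $R$, equals $1$ on $A_R$, and vanishes on $G(Q)\setminus A_R$.

A feasible set $O$ *agrees* with $\tau$ if $R=R(O,Q)$ for each pair $(Q,R)$ of $\tau$. Let $p^O_\tau$ be the indicator of agreement and $X^O_\tau=p^O_\tau\mathbf 1_O$. By Lemma 3, these values form a point $\xi^O\in\mathcal P$.

### B. Rounding algorithm

Fix $\xi\in\mathcal P$. For $i\le h$, put $\lambda_i=z_i$ for coverage functions and $\lambda_i=\zeta_i$ for general utilities. Put $\lambda_{h+1}=1$.

Algorithm 1 takes a node or item $v$ of height at most $i$, where items have height $0$. It also takes a transcript with $p_\tau>0$ and a set $F\subseteq\mathcal E_v$ of permitted items. The first call is $\mathrm{Round}(h+1,\text{root},\emptyset,\mathcal E)$.

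> **Algorithm 1:** $\mathrm{Round}(i,v,\tau,F)$
>
> 1. If $v$ is an item, return $F$ with probability $\lambda_ix^\tau_v$, and $\emptyset$ otherwise.
> 2. Let $Q$ be the smallest bag rooted at $v$ that contains, for each $c\in\mathcal C(Q)$, every node $u$ below the node of $c$ with $\sum_{j\in\mathcal E_u}w_c(j)x^\tau_j>1/L$.
> 3. With probability $\lambda_i$, *commit*: draw $R$ with probability $p_{\tau QR}/p_\tau$, and set $\tau'=\tau QR$ and $F'=F$. Otherwise *skip*: let $R$ have bag $Q$ and all $Z_c$ empty, and set $\tau'=\tau$ and $F'=F\setminus G(Q)$.
> 4. Independently for each piece $u$ of the bag of $R$, form a *block* $S_u$. If $u\in A_R$, let $S_u=F'\cap\{u\}$. Otherwise let $S_u=\mathrm{Round}(i-1,u,\tau',F'\cap\mathcal E_u)$.
> 5. Return $\bigcup_uS_u$.

By (P2) and the count in Lemma 3, $Q$ is a query. In both branches, the vector $x^{\tau'}$ with its entries outside $F'$ set to zero fits $R$. After a commitment this follows from (P3). After a skip we have $r_c=1$, and it follows from (P2), the choice of $Q$ and the removal of $G(Q)$.

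The output of Algorithm 1 need not be feasible. The *repaired* algorithm makes three changes in every call at a node. Let $B$ be the bag of $R$, and put $\hat w=\sum w_c/r_c$, summed over $c\in\mathcal C(B)$ with $r_c>0$.

- **(a)** For each piece $u$ that is a node, run the recursive call $M=\lceil n/\varepsilon\rceil$ times independently. Cut each output into chunks, opening a new chunk whenever the next item would raise its $\hat w$-weight above $\delta$. An empty output counts as one chunk. Let $S_u$ be a uniformly random member of the combined list of chunks.
- **(b)** Delete each block independently with probability $\varepsilon$.
- **(c)** If the remaining blocks violate a constraint in $\mathcal C(B)$, return $\emptyset$.

The recursion has constant depth, so the running time is polynomial.

### C. Proof of feasibility

**Proposition 1.** *Let $S$ and $S^+$ be the outputs of the unrepaired and repaired calls with arguments $(i,v,\tau,F)$. Then $S^+\subseteq F$, the set $S^+$ satisfies all constraints in the subtree of $v$, and $\Pr(j\in S^+)\le x^\tau_j$ for each item $j$. Moreover, every utility $g$ satisfies*
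$$\mathbb E\,g(S^+)\ge(1-5\varepsilon)^i\,\mathbb E\,g(S).$$

*Proof.* We use induction on $i$. The claims are immediate when $v$ is an item.

At a node, the constraints inside a piece hold because a chunk is a subset of a recursive output. The constraints in $\mathcal C(B)$ hold by (c). The list in (a) has at least $M$ chunks, so each item $j$ enters its block with probability at most $x^{\tau'}_j$. Averaging with (P1) gives the bound on the marginals.

For the last claim, condition on the outcome of step 3.

*The loss in (a).* Let $S^1,\dots,S^M$ be the recursive outputs for a node piece $u$. This piece contains no item of $A_R$, and at most $D$ constraints of $B$ involve it. By (F3), every item that can appear has $\hat w(j)\le D/L\le\delta/2$. By (F2), $\mathbb E\,\hat w(S^k)\le D/L$.

Each chunk of $S^k$ except the last has weight above $\delta/2$. So $S^k$ gives at most $1+2D/(L\delta)=1+\varepsilon$ chunks in expectation, and never more than $n$. The total number $H$ of chunks therefore satisfies $\mathbb E[H\mid S^k]\le(1+2\varepsilon)M$. Subadditivity and Jensen's inequality give
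$$\mathbb E\,g(S_u)\ge\sum_{k=1}^M\mathbb E\frac{g(S^k)}H\ge(1-2\varepsilon)\,\mathbb E\,g(S^1).$$

*The probability of a violation.* Fix $c\in\mathcal C(B)$. If $r_c=0$, then (F3) excludes a violation. Otherwise, define
$$Y_u=\begin{cases}-\mu_c\,\mathbf 1\{\text{block }u\text{ is deleted}\},&u\in Z_c,\\ w_c(S_u)\,\mathbf 1\{\text{block }u\text{ is kept}\},&u\notin Z_c.\end{cases}$$
The load on $c$ is at most $w_c(Z_c)+\sum_uY_u$. By (F1),
$$\sum_u\mathbb EY_u\le(1-\varepsilon)(1-w_c(Z_c))-\varepsilon L\mu_c=1-w_c(Z_c)-\varepsilon r_c.$$
The $Y_u$ are independent, each has a constant sign, and $|Y_u|\le\delta r_c$. Also $\sum_u\mathbb E|Y_u|\le r_c$, so their variances sum to at most $\delta r_c^2$.

Whatever the value of one $Y_u$, a violation requires the sum of the others to exceed its mean by $(\varepsilon-\delta)r_c\ge\varepsilon r_c/2$. Bernstein's inequality bounds this probability by $e^{-\varepsilon^2/(10\delta)}$. By (3), some constraint of $B$ is violated with probability at most $\varepsilon$, even conditionally on any one block.

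*Combining the losses.* After (a) and (b), each block has at least $(1-\varepsilon)(1-2\varepsilon)(1-5\varepsilon)^{i-1}$ times the expected value of its unrepaired version, for every utility. By Lemma 4 in Appendix A, the same holds for the union. By Lemma 5, step (c) retains at least a $1-2\varepsilon$ fraction of this value. Finally, $(1-\varepsilon)(1-2\varepsilon)^2\ge1-5\varepsilon$. ∎

### D. Approximation guarantees

It remains to choose $\xi$ so that the unrepaired output has large expected value. This is done in Appendix C and gives the following result.

**Theorem 2.** *Fix $h\ge0$, $d\ge1$ and $\varepsilon>0$. On $(h,d)$-systems, a randomized polynomial-time algorithm returns a feasible set of expected value at least*

1. *$(1-e^{-z_h}-\varepsilon)\,\mathrm{OPT}$, if $f$ is an explicitly given coverage function;*
2. *$(1-e^{-\zeta_h}-\varepsilon)\,\mathrm{OPT}$, if $f$ is any utility given by a value oracle.*

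The *threshold* of a problem is the supremum of the ratios attainable in randomized polynomial time. Lemma 1 and Theorems 1 and 2 give our main conclusion.

**Corollary 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

1. *For $d\ge3$ and every $h$, the threshold for coverage functions on $(h,d)$-systems is exactly $1-e^{-z_h}$.*
2. *For $d\ge2$, the thresholds for coverage functions and for general utilities are both $(1+o(1))/\sqrt h$ as $h\to\infty$.*
3. *For $d=1$, and for 0/1 packing programs of dual treedepth at most $h$, both thresholds lie between $(1-o(1))/\sqrt h$ and $(\sqrt2+o(1))/\sqrt h$.*

## V. Performance Evaluation

The table gives the ratios obtained from (1), truncated to three decimals.

| Depth $h$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| Coverage (optimal for $d\ge3$) | .632 | .518 | .452 | .407 | .374 | .348 | .327 | .310 |
| General utilities (attainable) | .632 | .506 | .436 | .390 | .357 | .332 | .311 | .294 |

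At depth $0$ we recover the ratio of [3]. For coverage functions, the constant $\frac12(1-e^{-1})$ claimed in [1] is attainable up to depth $6$. It is NP-hard to attain at depth $7$ with three constraints per node, or with 15 nested families of single constraints.

For the streaming formulation of [1], Theorem 2 gives the ratio $0.407$ in time polynomial in the size of its ground set. That ground set lists all subsets of the users of each base station, and the greedy algorithms of [1] scan the same list. Theorem 1 concerns general coverage functions, so it does not show that this ratio is optimal for the particular distortion model of [1].

## VI. Conclusions and Future Work

We have shown that $h$ nested levels of knapsack constraints cost a factor of order $\sqrt h$ in monotone submodular maximization, whereas $h$ crossing families cost a factor of order $h$. For coverage functions with at least three constraints per node, a one-line recursion gives the threshold at every depth.

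We have not determined the exact thresholds at fixed $h\ge1$ for general utilities or for $d\le2$, nor the leading constant for $d=1$. Our relaxation is also far too large for practical use, and it would be valuable to obtain the order $1/\sqrt h$ with a faster algorithm.

## Appendix A. Submodular Functions

Below, $S_{<u}$ denotes the union of the sets with index less than $u$.

**Lemma 4.** *Let $(S_u)$ and $(T_u)$ be two finite families of independent random sets, and let $\theta\in[0,1]$. If $\mathbb E\,g(S_u)\ge\theta\,\mathbb E\,g(T_u)$ for all $u$ and all utilities $g$, then $\mathbb E\,g(\bigcup S_u)\ge\theta\,\mathbb E\,g(\bigcup T_u)$ for all utilities $g$.*

*Proof.* Take the two families independent of each other. Independently, let $\tilde T_u$ equal $T_u$ with probability $\theta$, and $\emptyset$ otherwise. Replace the $S_u$ by the $\tilde T_u$ one at a time. The hypothesis, applied to $g(\cdot\mid W)$ with $W$ the union of the other sets, shows that no replacement increases the expected value. Finally,
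$$\mathbb E\,g\Big(\bigcup_u\tilde T_u\Big)=\sum_u\mathbb E\,g(\tilde T_u\mid\tilde T_{<u})\ge\theta\sum_u\mathbb E\,g(T_u\mid T_{<u})=\theta\,\mathbb E\,g\Big(\bigcup_uT_u\Big).\qquad∎$$

**Lemma 5.** *Let $S$ be the union of independent random sets $S_u$, and let $V$ be an event with $\Pr(V\mid S_u)\le\varepsilon$ for all $u$. Then $\mathbb E[g(S)\mathbf 1_V]\le2\varepsilon\,\mathbb E\,g(S)$ for every utility $g$.*

*Proof.* Let $(S'_u)$ be an independent copy of the family, with union $S'$. Then
$$g(S)\le g(S')+\sum_ug(S_u\mid S'_{<u}).$$
Multiplying any term on the right by $\mathbf 1_V$ leaves at most an $\varepsilon$ fraction of its expectation. The expectations of these terms sum to $2\,\mathbb E\,g(S)$. ∎

## Appendix B. The Greedy Algorithms

The two algorithms of [1] rank items by their gain, and by their gain times $\sum_c\theta_c/w_c(j)$, for fixed nonnegative multipliers with $\sum_c\theta_c=1$.

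**Proposition 2.** *For any fixed multipliers, the better of these algorithms has no positive approximation ratio, even for an additive objective and two constraints with positive weights.*

*Proof.* Assume without loss of generality that $\theta_2>0$. Take $m\ge3$ items of value $1$ and weights $(1/m,1/m)$, and one item of value $2$ and weights $(1,\theta_2/m)$. Both algorithms first select the item of value $2$, which exhausts the first budget. They obtain $2$, while $\mathrm{OPT}=m$. ∎

The proof of [1, Theorem 1] fails at its steps (e) and (f). Each decreases a coefficient that multiplies a negative quantity, so these inequalities hold in the opposite direction.

## Appendix C. Approximation Ratio

We prove Theorem 2. By Proposition 1, after rescaling $\varepsilon$, it suffices to analyze the unrepaired Algorithm 1.

### A. Coverage functions

For each point $\omega$ of the coverage function, add nonnegative vectors $Y^\omega_\tau\le X_\tau$ supported on the items that cover $\omega$. Require $Y^\omega_\tau(\mathcal E)\le p_\tau$, and $\sum_RY^\omega_{\tau QR}=Y^\omega_\tau$ as in (P1). Maximize the weighted sum of the values $Y^\omega_\emptyset(\mathcal E)$.

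This linear program has value at least $\mathrm{OPT}$. Indeed, for an optimal set $O$ we can take $\xi^O$ and assign each covered point to one item of $O$ that covers it. We round an optimal solution of the program.

Fix $\omega$ and write $y^\tau=Y^\omega_\tau/p_\tau$.

**Lemma 6.** *For $i\le h$, the call $\mathrm{Round}(i,v,\tau,F)$ leaves $\omega$ uncovered with probability at most $\exp(-z_i\,y^\tau(F))$.*

*Proof.* For an item, this follows from $y^\tau\le x^\tau$. For a node we use induction on $i$. Put
$$z=z_{i-1},\quad\lambda=z_i,\quad a=y^\tau(F\cap G(Q)),\quad b=y^\tau(F\setminus G(Q)).$$
After a skip the pieces are independent, so $\omega$ is missed with probability at most $e^{-zb}$.

After a commitment to $R$, define $a_R,b_R$ in the same way from $y^{\tau'}$. Then $a_R+b_R\le1$. If $y^{\tau'}(F\cap A_R)>0$, the point is certainly covered. Otherwise $a_R=0$ by (P3), and the point is covered with probability at least $1-e^{-zb_R}\ge(1-e^{-z})b_R$. In both cases the probability is at least $a_R+(1-e^{-z})b_R$. Averaging over $R$ gives
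$$\Pr(\omega\text{ is covered}\mid\text{commit})\ge a+(1-e^{-z})b.\tag{4}$$

The point is thus missed with probability at most $\phi(b)-\lambda a$, where
$$\phi(b)=(1-\lambda)e^{-zb}+\lambda\big(1-(1-e^{-z})b\big).$$
By (1), $(1-\lambda)z=\lambda e^{-z}$. Hence $\phi(0)=1$ and $\phi'(0)=-\lambda$. Lemma 1 gives $ze^{-z}\le\lambda\le z$, and so
$$\phi''(b)=\lambda ze^{-z}e^{-zb}\le\lambda^2e^{-\lambda b}.$$
It follows that $\phi(b)\le e^{-\lambda b}$. Finally, $e^{-\lambda b}-\lambda a\le e^{-\lambda(a+b)}$. ∎

The root always commits. The argument for (4), with $z=z_h$, shows that $\omega$ is covered with probability at least $(1-e^{-z_h})Y^\omega_\emptyset(\mathcal E)$. Summing with the weights of the points proves part 1 of Theorem 2.

### B. General utilities

Here we have no explicit objective for the relaxation. Instead, we extract from the rounding of any $\xi\in\mathcal P$ a random linear form $\ell$ in the variables of $\mathcal P$. Its expectation at $\xi$ is at most the value of the rounding, and its expectation at $\xi^O$ is large for every good solution $O$.

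Fix $\xi$ and a transcript $\tau$ with $p_\tau>0$. Let $\varphi$ be a function of the feasible set $O$, and let $\alpha$ be a number. We write $\varphi(O)\preceq_\tau\alpha$ if there is a random linear form $\ell$ with
$$\mathbb E\,\ell(\xi^O)\ge p^O_\tau\,\varphi(O)\ \text{ for all feasible }O,\qquad\mathbb E\,\ell(\xi)\le p_\tau\alpha.$$
We derive such relations by the following rules only.

1. For $\alpha\ge0$ we have $\alpha\preceq_\tau\alpha$ and $\alpha\mathbf 1\{j\in O\}\preceq_\tau\alpha x^\tau_j$. The forms are $\alpha$ times the variables $p_\tau$ and $X_{\tau,j}$.
2. The left side may be decreased on the sets that agree with $\tau$.
3. Relations may be combined with nonnegative coefficients. An expectation or an integral is implemented by sampling one term.
4. Suppose that $\varphi\le f(\mathcal E)$, and that $\varphi(O)\preceq_{\tau QR}\alpha_R$ for every answer with $p_{\tau QR}>0$. Then $\varphi(O)\preceq_\tau\sum_R(p_{\tau QR}/p_\tau)\,\alpha_R$.

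For rule 4, add the forms of those answers. For each other answer, add $f(\mathcal E)$ times the variable $p_{\tau QR}$, which vanishes at $\xi$.

In what follows, $g$ ranges over the functions $f(\cdot\mid W)$ with $W\subseteq\mathcal E$.

**Definition 2.** A *process* for $(\tau,F)$ of duration $z$ is a family of random sets $(S_t)_{0\le t\le z}$ with $S_0=\emptyset$, whose law is continuously differentiable in $t$, such that for all $g$ and $t$,
$$\mathbb E\,g(O\cap F\mid S_t)\preceq_\tau\frac d{dt}\mathbb E\,g(S_t).\tag{5}$$

**Lemma 7.** *The union of independent processes for $(\tau,F_u)$, all of the same duration, is a process for $(\tau,\bigcup_uF_u)$. Every process for $(\tau,F)$ satisfies, at each time $s$,*
$$(1-e^{-s})\,g(O\cap F)\preceq_\tau\mathbb E\,g(S_s).\tag{6}$$

*Proof.* For each $u$, apply (5) to $g(\cdot\mid W)$, where $W$ is the union of the other processes at time $t$. Average over $W$ and sum over $u$. By the product rule, the right sides sum to $\frac d{dt}\mathbb E\,g(S_t)$. By subadditivity, the left sides sum to at least $\mathbb E\,g(O\cap\bigcup_uF_u\mid S_t)$.

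For the second claim, monotonicity and (5) give
$$g(O\cap F)\preceq_\tau\mathbb E\,g(S_t)+\frac d{dt}\mathbb E\,g(S_t).$$
Integrate this relation against $e^{t-s}\,dt$ over $[0,s]$. ∎

**Lemma 8.** *For $i\le h$, there is a process for $(\tau,F)$ of duration $\zeta_i$ whose final set is distributed as $\mathrm{Round}(i,v,\tau,F)$.*

*Proof.* If $v$ is an item, let $S_t=F$ with probability $tx^\tau_v$, and $S_t=\emptyset$ otherwise. The left side of (5) is at most $g(F)\mathbf 1\{v\in O\}$, and the right side is $g(F)x^\tau_v$. So rules 1 and 2 apply.

Now let $v$ be a node, and assume the lemma for $i-1$. Put
$$z=\zeta_{i-1},\quad\lambda=\zeta_i,\quad O_1=O\cap F\cap G(Q),\quad O_2=(O\cap F)\setminus G(Q).$$
By Lemma 7, there is a process $(U_s)_{0\le s\le z}$ for $(\tau,F\setminus G(Q))$ that ends with the output of a skip.

Let $C$ be the output of a commitment. Given the answer $R$, put $A=A_R\cap F$. Apply (6) to $g(\cdot\mid A)$ and the union of the processes of the pieces outside $A_R$. Adding the constant $g(A)$ gives
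$$g(A)+(1-e^{-z})\,g(O\cap F\mid A)\preceq_{\tau QR}\mathbb E[g(C)\mid R].$$
If $O$ agrees with $\tau QR$, then $O_1\subseteq A\subseteq O\cap F$ by Lemma 3. Rules 2 and 4 yield
$$e^{-z}g(O_1)+(1-e^{-z})\,g(O\cap F)\preceq_\tau\mathbb E\,g(C).\tag{7}$$

For $0\le t\le\lambda$, put $s=z-\lambda+t$, which is positive by Lemma 1, and define
$$m(t)=e^{-z}\,\frac{1-e^{-t}}{1-e^{-s}}.$$
Then $0\le m\le e^{-z}$, and differentiation shows that
$$m'(t)\,(1-e^{-s})=e^{-z}-m(t).\tag{8}$$
So $m$ increases from $0$ to $m(\lambda)$, which equals $1-\lambda$ by (1).

Let $S_t$ be $C$ with probability $t$, be $U_s$ with probability $m(t)$, and be empty otherwise. Then $S_0=\emptyset$, and $S_\lambda$ has the law of the output. Moreover,
$$\frac d{dt}\mathbb E\,g(S_t)=\mathbb E\,g(C)+m'\,\mathbb E\,g(U_s)+m\,\frac d{ds}\mathbb E\,g(U_s).$$
Apply (7) to the first term, (6) and (8) to the second, and (5) to the third. This gives $\varphi(O)\preceq_\tau\frac d{dt}\mathbb E\,g(S_t)$, where
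$$\begin{aligned}\varphi(O)&=(1-e^{-z})\,g(O\cap F)+(e^{-z}-m)\big[g(O_1)+g(O_2)\big]+m\big[g(O_1)+\mathbb E\,g(O_2\mid U_s)\big]\\&\ge(1-m)\,g(O\cap F)+m\,\mathbb E\,g(O\cap F\mid U_s)\\&\ge\mathbb E\,g(O\cap F\mid S_t).\end{aligned}$$
Both inequalities follow from submodularity. This proves (5). ∎

*Proof of Theorem 2, part 2.* Let $V(\xi)$ be the expected value of the unrepaired output for $\xi$. The root always commits, so the argument for (7) applies there with $z=\zeta_h$ and $g=f$. It gives a random linear form $\ell$ with
$$\mathbb E\,\ell(\xi^O)\ge(1-e^{-\zeta_h})f(O)\ \text{ for all feasible }O,\qquad\mathbb E\,\ell(\xi)\le V(\xi).\tag{9}$$

This derivation nests the four rules to constant depth. Every sum has polynomially many terms, every multiplier is bounded by a constant, and every expectation is over a set that can be sampled in polynomial time. Hence $\ell$ can be sampled in polynomial time from $\xi$ and the value oracle. Its Euclidean norm is at most some $\Gamma=\mathrm{poly}(n)\,f(\mathcal E)$, and $f(\mathcal E)\le n\,\mathrm{OPT}$. The diameter of $\mathcal P$ is at most some $\Delta=\mathrm{poly}(n)$.

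Start from any $\xi_1\in\mathcal P$. For $k=1,\dots,I$, sample the form $\ell_k$ for $\xi_k$, and let $\xi_{k+1}$ be the Euclidean projection of $\xi_k+\frac{\Delta}{\Gamma\sqrt I}\,\ell_k$ onto $\mathcal P$. The regret bound for online gradient ascent [18] holds for every sequence of forms of norm at most $\Gamma$. It states that, for every $\xi^*\in\mathcal P$,
$$\frac1I\sum_k\ell_k(\xi_k)\ge\frac1I\sum_k\ell_k(\xi^*)-\frac{\Delta\Gamma}{\sqrt I}.$$
Take $\xi^*=\xi^O$ for an optimal set $O$, and choose a polynomially large $I$ with $\Delta\Gamma/\sqrt I\le\varepsilon f(\mathcal E)/n$. Taking expectations and using (9), we obtain
$$\frac1I\sum_k\mathbb E\,V(\xi_k)\ge(1-e^{-\zeta_h}-\varepsilon)\,\mathrm{OPT}.$$
Each projection is a convex quadratic program, and computing with polynomially many bits adds a negligible error. Running the repaired algorithm on $\xi_k$ for a uniformly random $k$ completes the proof. ∎
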